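# Single-Use and Multiple-Use Inference for Pointwise Predicates in a Multigranular Framework

Claude

*Autonomous unpublished manuscript*

## Abstract

Hegner and Rodríguez gave a complete inference system for subsumption and disjointness of granules in which no hypothesis is needed twice. This paper asks which further predicates preserve that property, and how much reuse the others force. The predicates considered are *pointwise*: each restricts the combinations of its arguments to which a point may belong.

In the first part, the question is answered for every finite vocabulary of such predicates which contains subsumption and disjointness. The least $k$ is determined for which some finite sound system, with any auxiliary pointwise predicates, proves every positive consequence by a tree using each hypothesis at most $k$ times. For two classes of vocabularies, it is an explicit rank of the predicates. For all others, it is infinite. Every positive integer occurs.

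In the second part, it is shown that when $k=1$, adding one four-place predicate (for one of the two classes, together with its complemented variants) gives a vocabulary with a complete single-use system of its own. Some addition is necessary already for subsumption, disjointness, and equality.

## 1 Introduction

In a multigranular database, attribute values are *granules*, such as provinces and regions, which denote sets. In [HR23], a finite, sound, and complete inference system is given for subsumption $\mathsf{Sub}(g_1,g_2)$ and disjointness $\mathsf{Disj}(g_1,g_2)$. That system is *single use*. The property matters because negated assertions are handled there by reversing the path from a hypothesis to the conclusion, which requires that the hypothesis occur only once.

In practice, one assertion often relates more than two granules. A row of an administrative table, for example, says that each entry lies within the next:
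$$\mathsf{Nest}_4(\text{Puerto Montt},\ \text{Llanquihue},\ \text{Los Lagos},\ \text{Chile}).\tag{1-1}$$
It is natural to ask whether single use survives the addition of such predicates and, if not, how many uses are needed. The least number attainable by any finite inference system is called here the *use number*. Some of its values are shown below.

| Predicates added to $\mathsf{Sub}$ and $\mathsf{Disj}$ | Use number |
|---|---|
| equality, or pairwise disjointness of $n$ granules | $1$ |
| $\mathsf{Nest}_n$: $g_1\subseteq\dots\subseteq g_n$, for $n\ge2$ | $\lfloor n/2\rfloor$ |
| $\mathsf{Cov}$: $g_1\cup g_2=\top$ | $1$ |
| $\mathsf{Disj}_2$: $\mathsf{Disj}(g_1,g_2)\wedge\mathsf{Disj}(g_3,g_4)$ | $1$ |
| both $\mathsf{Cov}$ and $\mathsf{Disj}_2$ | $2$ |
| binary meet, join, or disjoint join | $\infty$ |

These are instances of one formula, Theorem 5.10, which covers every finite vocabulary of pointwise predicates containing $\mathsf{Sub}$ and $\mathsf{Disj}$. The systems which attain the bound employ auxiliary predicates in their intermediate steps. For use number one, Theorem 6.4 provides a system which is complete and single use for all of the predicates it mentions. This characterizes the vocabularies which can be enlarged to meet the requirements of [HR23].

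The paper is organized as follows. Sec. 2 defines pointwise predicates and their rank, and Sec. 3 defines the use number. Lower bounds are proved in Sec. 4, and matching upper bounds in Sec. 5. Sec. 6 treats single use. Sec. 7 discusses earlier work, and Sec. 8 gives conclusions.

## 2 The Semantics of Pointwise Predicates

**2.1 Definition — Granules and predicates.** As in [HR23], a *granule space* is a set with two distinguished elements $\bot$ and $\top$. A *structure* assigns to each granule a subset of a nonempty domain. It assigns $\emptyset$ to $\bot$, the whole domain to $\top$, and a nonempty set to every granule other than $\bot$.

A *(pointwise) predicate* is a relation $R\subseteq\{0,1\}^k$. The *atom* $R(g_1,\dots,g_k)$ holds in a structure if, for every point of the domain, the tuple recording its membership in $g_1,\dots,g_k$ lies in $R$. Arguments may be repeated. Thus $\mathsf{Sub}$ is the relation $x_1\to x_2$, and $\mathsf{Disj}$ is $\neg x_1\vee\neg x_2$. Satisfiability and entailment ($\models$) refer to structures.

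**2.2 Definition — Valuations.** A *valuation* assigns $0$ or $1$ to each granule, with $\bot\mapsto0$ and $\top\mapsto1$. It *satisfies* $R(g_1,\dots,g_k)$ if the tuple of values lies in $R$. A *solution* of a set $\Sigma$ of atoms is a valuation satisfying all of them. Write $\Sigma\Vdash\varphi$ if every solution of $\Sigma$ satisfies $\varphi$.

**2.3 Lemma — Reduction to valuations.** *$\Sigma$ is unsatisfiable iff $\Sigma\Vdash\mathsf{Disj}(g,g)$ for some $g\ne\bot$. If $\Sigma\Vdash\varphi$, then $\Sigma\models\varphi$. The converse holds when $\Sigma$ is satisfiable.*

*Proof.* Every point of a model of $\Sigma$ defines a solution. Conversely, suppose that each $g\ne\bot$ is true in some solution. Take the solutions as the domain, and assign to $g$ those in which it is true. This is a structure, and $\varphi$ holds in it iff $\Sigma\Vdash\varphi$. ∎

The structure just built is an Armstrong model: it satisfies exactly the atoms which $\Sigma$ entails.

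**2.4 Definition — Vocabularies and their types.** A *vocabulary* $\Gamma$ is a finite set of nonempty predicates containing $\mathsf{Sub}$ and $\mathsf{Disj}$.

A predicate is *bijunctive* if it is a conjunction of clauses with at most two literals. It is *hierarchical* (IHS-B− in the literature) if it is a conjunction of implications $x_i\to x_j$, positive unit clauses, and clauses whose literals are all negative.

The vocabulary $\Gamma$ has

- *type H* if all of its predicates are hierarchical;
- *type B* if all are bijunctive, but not all are hierarchical;
- *type W* otherwise.

**2.5 Summary — Facts from Post's lattice.** A relation is *definable* in $\Gamma$ if it is expressed by an existentially quantified conjunction of $\Gamma$-atoms, with the constants $0$ and $1$ allowed. The following facts are standard [BCRV04, CKZ08].

(a) A relation is hierarchical iff it is closed under the coordinatewise operation $x\wedge(y\vee z)$. It is bijunctive iff it is closed under coordinatewise majority. In particular, both classes are closed under projection.

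(b) In type B, the relation $x\ne y$ is definable.

(c) In type W, the relation $x\wedge y\to z$ is definable.

A *gadget* for a definable relation is a copy of its definition, with fresh granules, called *witnesses*, for the quantified variables. For each tuple of the relation, satisfying values of the witnesses are fixed once and for all.

**2.6 Definition — Links and rank.** A *link* of $R$ is a clause of two literals, on different coordinates, which every tuple of $R$ satisfies. A tuple is *tight* on a link if it makes exactly one of the two literals true. For a link written $\lambda\to\mu$, this means that $\lambda$ and $\mu$ have the same value.

A set of links on pairwise disjoint pairs of coordinates is *independent* if, for each link $L$ in the set, there are two tuples of $R$ which

- are tight on every link in the set,
- differ on the coordinates of $L$, and
- agree on the coordinates of the other links.

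For $\Gamma$ of type B, $\operatorname{rank}(\Gamma)$ is the largest size of an independent set of links of a predicate in $\Gamma$. For type H, the definition is the same, except that only links of the form $x_i\to x_j$ are admitted. The rank is computable from the truth tables. It is at least $1$, since $\mathsf{Sub}\in\Gamma$.

**2.7 Examples.** In $\mathsf{Nest}_n$, the links $x_1\to x_2,\ x_3\to x_4,\dots$ are independent, as the tuples beginning with an even number of zeros show. There are $\lfloor n/2\rfloor$ of them, the most that $n$ coordinates allow.

For pairwise disjointness, no tuple is tight on two disjoint links. The predicate $\mathsf{Disj}_2$ has no link of the form $x_i\to x_j$, but it has two independent links. These are admitted once $\mathsf{Cov}$ changes the type from H to B.

Meet, join, and disjoint join are closed under neither operation of 2.5(a).

## 3 Proof Systems and the Use Number

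**3.1 Definition — Proof systems.** A *proof system* for $\Gamma$ is a finite set of rules, written with granule variables, all of whose instances are sound for $\models$. A rule has finitely many atoms as antecedents, and an atom or $\mathsf{false}$ as consequent. Side conditions $g\ne\bot$ are allowed. The rules may mention *auxiliary* pointwise predicates outside $\Gamma$.

Proofs are trees. A hypothesis is *used* once for each leaf at which it is assumed. Following [HR23], a proof is *single use* if no formula at all occurs in it twice as an antecedent. A system is single use if every proof can be replaced by such a proof.

**3.2 Definition — The use number.** A system is *complete* for $\Gamma$ if, over every granule space and for every finite set $\Sigma$ of $\Gamma$-atoms,

- it proves from $\Sigma$ every entailed $\Gamma$-atom when $\Sigma$ is satisfiable, and
- it proves $\mathsf{false}$ from $\Sigma$ otherwise.

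The *use number* $\operatorname{use}(\Gamma)$ is the least $k\ge1$ for which some system provides all of these proofs with each hypothesis used at most $k$ times. It is $\infty$ if there is no such $k$.

**3.3 Definition — Standard systems.** Let $\Delta\supseteq\Gamma$ be a finite set of predicates. The system $\mathcal A(\Delta,l)$ contains all rules over $\Delta$ which have at most $l$ antecedents and are valid for $\Vdash$. It also contains rule (U1) of [HR23], which infers $\mathsf{false}$ from $\mathsf{Disj}(g,g)$ for $g\ne\bot$.

This system is sound, and finite up to renaming of variables. By 2.3, to establish an upper bound with it, it suffices to prove $\varphi$ from $\Sigma$ within that bound whenever $\Sigma\Vdash\varphi$.

## 4 Entailments Which Force Multiple Use

The strategy is to arrange hypotheses in an $r$-dimensional grid, and to make the entailment depend upon each of them once in every direction.

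**4.1 Notation.** Let $[n]=\{1,\dots,n\}$ and $N=n^r$. For $a\in[r]$, an *$a$-slab* is a set $\{x\in[n]^r\mid x_a=j\}$. Fix bijections $\operatorname{pos}_a:[n]^r\to[N]$ under which every $a$-slab is an interval.

**4.2 Lemma — Criterion for $r$ uses.** *Let $r\ge2$. Suppose that for every $n$ there are a finite entailment $\Sigma\Vdash\varphi$ among $\Gamma$-atoms, distinct atoms $\rho_x\in\Sigma$ for $x\in[n]^r$, and valuations $\sigma_{x,a}$ for $a\in[r]$, such that:*

*(a) $\sigma_{x,a}$ falsifies $\varphi$ and satisfies $\Sigma\setminus\{\rho_x\}$.*

*(b) For each $a$ and each granule $g$, the function $x\mapsto\sigma_{x,a}(g)$ is constant on each $a$-slab, with at most one exception.*

*(c) A granule which is true in some $\sigma_{x,a}$ is true in some solution of $\Sigma$.*

*Then $\operatorname{use}(\Gamma)\ge r$.*

*Proof.* Identify with $\bot$ every granule which is false in all solutions of $\Sigma$. By (c), this makes $\Sigma$ satisfiable and changes the truth value of no atom under any $\sigma_{x,a}$. The $\rho_x$ remain distinct, since $\sigma_{x,a}$ falsifies $\rho_x$ alone.

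Suppose that some system attains $r-1$ uses. Let its predicates have arity at most $K$, and its rules at most $l\ge2$ antecedents. Put $q=lr^2$, take $n>rqK$, and consider such a proof of $\varphi$ from $\Sigma$. All of its formulas hold in a model of $\Sigma$, so by 2.3 every step is valid for $\Vdash$.

Mark the leaves at which some $\rho_x$ is assumed. There are at most $(r-1)N$ of them. Repeatedly remove a minimal remaining subtree with at least $N/(lr)$ marked leaves. Call the removed parts, and the final remainder, *cells*. There are at most $q$ cells, each with at most $N/r$ marked leaves.

Since $\sigma_{x,a}$ falsifies $\varphi$, some cell has a false root while the roots of all its child cells are true. Let $c(x,a)$ be the first such cell in a fixed order. Following false antecedents from its root leads, within the cell, to a false hypothesis. Hence $\rho_x$ is used in $c(x,a)$.

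The cell $c(x,a)$ is determined by the values of the at most $qK$ granules which occur in roots of cells. By (b), $c(\cdot,a)$ is constant on all but at most $qK$ of the $a$-slabs. A given cell is the constant value on at most $n/r$ of them, since each such slab accounts for $n^{r-1}$ of its marked leaves.

Now $qK+(r-1)n/r<n$. Therefore, for $a=1,\dots,r$ in turn, an $a$-slab may be chosen on which $c(\cdot,a)$ is constant, with a value not chosen before. These slabs meet in a point $x$, and $\rho_x$ is used in $r$ different cells, a contradiction. ∎

**4.3 Proposition — The rank is a lower bound.** *If $\Gamma$ has type H or B, then $\operatorname{use}(\Gamma)\ge\operatorname{rank}(\Gamma)$.*

*Proof.* Let $r=\operatorname{rank}(\Gamma)$, which may be assumed to be at least $2$. Let $\lambda_a\to\mu_a$, for $a\in[r]$, be independent admitted links of $R\in\Gamma$. Let $t_a^0$ and $t_a^1$ be the two tuples for link $a$, with $\lambda_a=\mu_a=\varepsilon$ in $t_a^\varepsilon$.

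Introduce granules $v_{a,0},\dots,v_{a,N}$ for each $a$. In type B, give each of them a complement by means of a gadget for $\ne$. A negative literal is then set to $v$ by placing the complement of $v$ in its coordinate.

Let $\rho_x$ be the $R$-atom in which, for each $a$, the literals $\lambda_a$ and $\mu_a$ are set to $v_{a,p-1}$ and $v_{a,p}$, where $p=\operatorname{pos}_a(x)$. Its other coordinates hold fresh granules. Let $\Sigma$ consist of the $\rho_x$, the gadgets, and the atoms $\mathsf{Sub}(v_{a,N},v_{a,0})$.

Obtain $\varphi$ from any one $\rho_x$ by setting $\lambda_a$ to $v_{a,0}$ and $\mu_a$ to $v_{a,N}$, for every $a$. In each solution, $v_{a,0},\dots,v_{a,N}$ are equal. Hence $\Sigma\Vdash\varphi$.

Define $\sigma_{x,a}$ as follows.

- $v_{a,p}$ is true iff $p<\operatorname{pos}_a(x)$.
- For $b\ne a$, every $v_{b,p}$ takes the common value of $\lambda_b$ in $t_a^0$ and $t_a^1$.
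- The fresh granules of $\rho_y$ follow $t_a^1$ if $\operatorname{pos}_a(y)<\operatorname{pos}_a(x)$, and $t_a^0$ otherwise.
- Complements and witnesses take their prescribed values.

Each $\rho_y$ with $y\ne x$ receives $t_a^0$ or $t_a^1$, and the added subsumptions hold. Link $a$ fails in $\varphi$. This gives 4.2(a). As $\operatorname{pos}_a(x)$ increases, each granule changes value at most once, which gives (b). Every value taken by a granule is its value in one of the two solutions which follow $t_a^0$ or $t_a^1$ throughout, which gives (c). ∎

**4.4 Proposition — Unbounded use.** *If $\Gamma$ has type W, then $\operatorname{use}(\Gamma)=\infty$.*

*Proof.* Fix any $r\ge2$. Let $y(1),\dots,y(rN)$ list $[n]^r$ first in the order $\operatorname{pos}_1$, then in the order $\operatorname{pos}_2$, and so on. Let $\Sigma$ consist of the atoms $\rho_x=\mathsf{Sub}(s,z_x)$, the atom $\mathsf{Sub}(s,c_0)$, and gadgets for
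$$c_{i-1}\wedge z_{y(i)}\to c_i\qquad(1\le i\le rN).$$
Then $\Sigma\Vdash\mathsf{Sub}(s,c_{rN})$.

In $\sigma_{x,a}$, make $s$ true, make $z_y$ true iff $y\ne x$, and make $c_i$ true iff $i<(a-1)N+\operatorname{pos}_a(x)$. Give the witnesses their prescribed values. Condition 4.2(a) holds.

For fixed $a$, the values of the three arguments of gadget $i$ depend only upon whether $x$ precedes, equals, or follows $y(i)$ in the order $\operatorname{pos}_a$. This gives (b). Changing $s$ to false turns $\sigma_{x,a}$ into a solution, and there is also a solution with $s$ and all $z_y$ and $c_i$ true. This gives (c). ∎

## 5 Inference with the Least Number of Uses

In this section, each hypothesis is split into at most $\operatorname{rank}(\Gamma)$ pieces. The pieces are then assembled into a proof whose formulas have bounded arity.

**5.1 Context.** $\Gamma$ has type H or B, and its predicates have arity at most $K$. *Bounded* means bounded by a number depending only upon $\Gamma$. A finite entailment $\Sigma\Vdash\varphi$ among $\Gamma$-atoms is fixed.

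All granules, including $\bot$ and $\top$, are now treated as unconstrained propositional variables. Thus $\Sigma$ propositionally entails $\varphi^\circ=\varphi\vee\bot\vee\neg\top$. The set $T$ of variables of $\varphi^\circ$ has at most $K+2$ elements.

**5.2 Definition — Ports and tests.** A *port* is a pair consisting of a hypothesis and one of its coordinates. For a set $\Pi$ of ports and $\rho\in\Sigma$, form $\rho_\Pi$ by projecting the predicate of $\rho$ onto its ports in $\Pi$, keeping the corresponding arguments.

Fix a minimal $\Pi$ for which the atoms $\rho_\Pi$ entail $\varphi^\circ$. Henceforth, *port* means member of $\Pi$, and hypotheses without ports are discarded. If $\Pi=\emptyset$, then $\varphi$ follows by a rule without antecedents, so assume otherwise.

By minimality, each port $p$ has a *test* $\sigma_p$. This is an assignment which falsifies $\varphi^\circ$ and satisfies every $\rho_{\Pi\setminus\{p\}}$.

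Using 2.5(a), write each $\rho_\Pi$ as a conjunction of clauses on its ports, of the forms belonging to the type of $\Gamma$. Let $F$ be the collection of these clauses, each tagged with its hypothesis and ports. The test $\sigma_p$ can falsify only clauses which use $p$.

A *chain* is a sequence $\lambda_0,\dots,\lambda_k$ of literals on distinct variables, together with a clause $\lambda_{i-1}\to\lambda_i$ of $F$ for each $i$. In type H, its literals are required to be positive. Its *summary* is $\lambda_0\to\lambda_k$.

**5.3 Lemma — Few chains suffice.** *Let $m=(K+4)2^{K+2}$. There are at most $m$ chains and at most $m$ clauses of $F$, called side clauses, such that the summaries and the side clauses entail $\varphi^\circ$.*

*Proof.* Take an assignment to $T$ which falsifies $\varphi^\circ$, and add it to $F$ as unit clauses. The result is contradictory. It suffices to exclude this assignment with at most $K+4$ chains and at most $K+4$ side clauses.

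In type H, all variables of some negative clause are reachable along implications from positive unit clauses. This requires at most $K$ chains and $K+1$ other clauses.

In type B, the implication graph has paths from some literal $\lambda$ to $\neg\lambda$ and back [APT79]. Take the first path without repeated literals. Let its longest initial part on distinct variables end at $\nu$. The next literal is $\neg\mu$, for some $\mu$ in that part. The chains from $\lambda$ to $\mu$ and from $\mu$ to $\nu$, with the clause $\nu\to\neg\mu$, yield $\neg\lambda$. The second path yields $\lambda$ in the same way. ∎

**5.4 Definition — Faces.** Fix these chains and side clauses. For a hypothesis $\rho$ with predicate $R$, let $E_\rho$ be the set of links of $R$ which $\rho$ contributes to the chains. The *face* of $\rho$ is the set of tuples of $R$ which are tight on all of $E_\rho$. It is hierarchical in type H and bijunctive in type B.

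Call $\rho$ *regular* for an assignment if the values of its ports extend to a tuple of its face. Call a port *frozen* if all tuples of the face agree on it. Call $\rho$ *exceptional* if it contributes a side clause or has a frozen port, and *ordinary* otherwise.

**5.5 Lemma — Tests along chains.** *Let $p$ be a port.*

*(a) All but at most $3m+1$ hypotheses are regular for $\sigma_p$.*

*(b) If the hypothesis of $p$ contributes no side clause, then some chain has a clause using $p$, and $\sigma_p$ makes the literals of that chain true before the variable of $p$ and false after it.*

*Proof.* A descent from true to false along a chain is a falsified clause, so it uses $p$. The variable of $p$ occurs at most once in the chain, and two consecutive steps cannot both be descents. Hence there is at most one descent, and there are at most three changes of value. Thus $\sigma_p$ is tight on all but at most $3m$ chain clauses. It falsifies at most one $\rho_\Pi$, and (a) follows.

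In (b), $\sigma_p$ satisfies the side clauses, so it falsifies a summary. That chain begins with true, ends with false, and has just one descent. ∎

Fix one chain as in (b), and call it the *home* of $p$.

**5.6 Lemma — Few exceptions.** *The number of exceptional hypotheses has a bound $e$ depending only upon $\Gamma$.*

*Proof.* At most $m$ hypotheses contribute side clauses. Sort the ports of the others by predicate, set $E_\rho$, coordinate, home, and sign of the corresponding literal in the home. The number of sorts is bounded. Ports of one sort belong to different hypotheses with the same face.

Suppose that a sort has at least $6m+8$ ports. Order them along their home, noting that each variable carries at most two of them. Then some port $p$ has at least $3m+2$ of them strictly on each side. By 5.5(a), each side includes one whose hypothesis is regular for $\sigma_p$. By 5.5(b), these two ports receive different values. Hence no port of this sort is frozen. ∎

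Call two ports $i$ and $j$ of an ordinary hypothesis *equivalent* if $t_i\oplus t_j$ is the same for all tuples $t$ of its face. Two tuples of the face differ either on all ports of an equivalence class or on none.

**5.7 Lemma — Classes and rank.** *The ports of an ordinary hypothesis form at most $\operatorname{rank}(\Gamma)$ classes.*

*Proof.* By 5.5(b), every port lies on a link in $E_\rho$. The two ports of such a link are equivalent. Choose one link within each class. To show that these links are independent, it suffices to find, for each class $C$, two tuples of the face which differ on $C$ and on no other class.

Fix $i\in C$. Since $i$ is not frozen, there are tuples $s,t$ of the face with $s_i=0$ and $t_i=1$. Choose them to differ on as few classes as possible. In type H, replace $s$ by $s\wedge t$, so that $s\le t$. This introduces no new differences.

Suppose that $s$ and $t$ also differ at a port $j\notin C$. There is a tuple $w$ of the face with $w_i\oplus w_j\ne s_i\oplus s_j$. The majority $u$ of $s,t,w$ lies in the face by 2.5(a), since in type H it equals $t\wedge(s\vee w)$.

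Now $u$ agrees with $s$ and $t$ wherever those two agree, and it agrees with $s$ at exactly one of $i$ and $j$. Hence one of the pairs $(s,u)$ and $(u,t)$ differs on $C$, and on fewer classes than $(s,t)$ does. This is a contradiction. ∎

**5.8 Definition — Pieces.** An exceptional hypothesis $\rho$ has the single *piece* $\rho_\Pi$. An ordinary hypothesis has one piece for each class, namely its projection onto that class. Let $\mathcal P$ be the collection of all pieces. They entail every chain clause and side clause, and hence $\varphi^\circ$.

**5.9 Lemma — Small separations.** *Put $c=K(e+6m+2)$ and $w_0=Km+m(3c+4)$. Let $W$ be a set of at least $w_0$ variables occurring in pieces. Then $\mathcal P$ has a partition into two parts which share at most $c$ variables, such that each part contains more than $c$ variables of $W$ which do not occur in the other.*

*Proof.* All but at most $Km$ variables of $W$ carry a port which has a home. Hence one chain is the home of ports on distinct variables $v_1,\dots,v_{3c+4}\in W$, listed in chain order.

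Consider the tests of the ports at $v_1$ and $v_{2c+3}$. Let $D$ be the set of variables on which they differ. By 5.5(b), $D$ contains $v_2,\dots,v_{2c+2}$ and none of $v_{2c+4},\dots,v_{3c+4}$.

Call a piece *mixed* if it has variables both inside and outside $D$. An ordinary hypothesis which is regular for both tests has no mixed piece. So there are at most $e+2(3m+1)$ mixed pieces, and they contain at most $c$ variables.

Let the first part consist of the pieces whose variables all lie in $D$, and the second of the rest. Every shared variable lies in $D$ and occurs in a mixed piece. Therefore at least $c+1$ of $v_2,\dots,v_{2c+2}$ occur only in the first part, while $v_{2c+4},\dots,v_{3c+4}$ occur only in the second. ∎

The main result may now be established.

**5.10 Theorem — The use number.** *For every vocabulary $\Gamma$,*
$$\operatorname{use}(\Gamma)=\begin{cases}\operatorname{rank}(\Gamma)&\text{if }\Gamma\text{ has type H or B},\\ \infty&\text{if }\Gamma\text{ has type W}.\end{cases}$$

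*Proof.* By 4.3 and 4.4, only the upper bound in the context of 5.1 remains. Put $w=w_0+K$, and let $\Delta$ consist of all predicates of arity at most $w$. The system will be $\mathcal A(\Delta,2)$.

For $\mathcal S\subseteq\mathcal P$, let $\partial\mathcal S$ be the set of variables of $\mathcal S$ which lie in $T$ or occur in a piece outside $\mathcal S$. Let $\psi_{\mathcal S}$ be the conjunction of $\mathcal S$, with all other variables existentially quantified. If $|\partial\mathcal S|\le w$, then $\psi_{\mathcal S}$ is a $\Delta$-atom, with a dummy argument if necessary.

Suppose that $\mathcal S$ has at least two pieces and $|\partial\mathcal S|\le w$. Then $\mathcal S$ splits into nonempty parts $\mathcal S_0,\mathcal S_1$ with $|\partial\mathcal S_i|\le w$, as follows.

- If $|\partial\mathcal S|<w_0$, split off any one piece.
- Otherwise, apply 5.9 to $W=\partial\mathcal S$, and intersect $\mathcal S$ with the two parts. Each intersection is nonempty. Compared with $\partial\mathcal S$, each $\partial\mathcal S_i$ loses more than $c$ variables and gains at most $c$.

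In either case, every variable common to $\mathcal S_0$ and $\mathcal S_1$ lies in both $\partial\mathcal S_0$ and $\partial\mathcal S_1$. A variable of $\partial\mathcal S$ which occurs in $\mathcal S_i$ lies in $\partial\mathcal S_i$. Hence $\psi_{\mathcal S_0}$ and $\psi_{\mathcal S_1}$ entail $\psi_{\mathcal S}$.

Since $\partial\mathcal P\subseteq T$, repeated splitting yields a proof tree for $\psi_{\mathcal P}$ with one leaf for each piece. Each leaf follows from its hypothesis in one step, and $\varphi$ follows from $\psi_{\mathcal P}$ in one step. By 5.7, no hypothesis is used more than $\operatorname{rank}(\Gamma)$ times. ∎

## 6 Single-Use Inference within One Vocabulary

The auxiliary predicates of 5.10 form a vocabulary of type W, so they cannot be admitted as hypotheses without losing the bound. For rank one, a much smaller supply is enough.

**6.1 Definition — The vocabulary $\Gamma^+$.** Let $\mathsf{Hub}(g_1,g_2,g_3,g_4)$ assert that $g_1\cup g_2\subseteq g_3\cap g_4$. In type H, put $\Gamma^+=\Gamma\cup\{\mathsf{Hub}\}$. In type B, add also the variants of $\mathsf{Hub}$ in which some arguments are complemented.

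Only $0000$ and $1111$ are tight on two disjoint links of $\mathsf{Hub}$, so no two of its links are independent. Thus $\Gamma^+$ has the same type and rank as $\Gamma$.

**6.2 Definition — Networks and blocks.** A *network* is a finite directed bipartite graph on *literals* and *hubs*, together with a list of *demands*. A demand is a pair of literals, the first of which reaches the second. The literals of the demands are *terminals*. A network is *minimal* if deleting any arc destroys a demand, and only terminals may be isolated.

A *block* is a set $S$ of at most $38$ vertices such that

- $S$ contains at least two hubs and no terminal;
- one or two arcs enter $S$, and one or two arcs leave it;
- the head of every entering arc reaches the tail of every leaving arc within $S$.

**6.3 Lemma — Large networks have blocks.** *There is a function $f$ such that every minimal network with at most $d$ demands and no block has at most $f(d)$ vertices.*

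*Proof.* Choose a simple path for each demand. These paths cover all arcs, so indegrees and outdegrees are at most $d$. Call a vertex *plain* if it is not a terminal and has indegree and outdegree one. Four consecutive plain vertices would form a block. It therefore suffices to bound the number of vertices which are not plain.

*Strong components.* By minimality, a strong component with no terminal, one entering arc, and one leaving arc is a single plain vertex.

Suppose that a component has two entering arcs. Each is indispensable for some demand. These demands $\delta,\delta'$ are different, since a path enters a component only once.

The same pair $(\delta,\delta')$ cannot arise at two components $C$ and $C'$. Indeed, both paths would visit these in the same order, say $C$ first. The path for $\delta$ could switch to the other path within $C$, and switch back within $C'$. It would thereby avoid its indispensable arc into $C'$.

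So at most $d^2$ components have two entering arcs. The same holds for leaving arcs. At most $2d^2+2d$ components remain to be considered.

*One component.* Let $C$ be one of them. Let $Z$ consist of the first and last vertices in $C$ of the chosen paths, so that $|Z|\le2d$. By minimality, no proper strongly connected subgraph of $C$ contains $Z$.

Consequently, $C$ may be built from one vertex of $Z$ by repeating the following step. For a vertex $z\in Z$ not yet included, add a simple path $P$ from the current subgraph to $z$, and a simple path $Q$ back. Each path is to meet the current subgraph only at its endpoint. Choose them so that $P\cup Q$ has as few arcs as possible.

Mark the vertices of $Z$ and the endpoints of all added paths. At most $6d$ vertices are marked. All arcs at an unmarked vertex of $C$ belong to a single pair $P,Q$.

*One pair.* If $u$ precedes $v$ on both $P$ and $Q$, then the paths coincide between $u$ and $v$. Otherwise, rerouting $Q$ along $P$ would save an arc. Hence the maximal common subpaths $S_1,\dots,S_k$, listed along $P$, occur in reverse order along $Q$. Some may be single vertices.

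Consider the part of $P$ from $S_j$ through $S_{j+3}$, together with the part of $Q$ from $S_{j+3}$ through $S_j$. This subgraph is strongly connected and contains at least two hubs. Suppose that it has no marked vertex. Then one or two arcs enter it, and one or two leave it. Apart from the at most eight ends of the common subpaths, it consists of at most ten runs of plain vertices. So it has at most $8+30$ vertices, and it is a block.

Thus every such subgraph has a marked vertex. Those for $j=1,5,9,\dots$ are disjoint, whence $k\le24d+3$. Finally, there are at most $2d$ pairs, and every vertex of $C$ which is not plain is either marked or an end of a common subpath. ∎

**6.4 Theorem — Characterization of single use.** *For a vocabulary $\Gamma$, the following are equivalent.*

*(a) $\Gamma$ is contained in a vocabulary which has a finite, sound, complete, single-use system without auxiliary predicates.*

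*(b) $\operatorname{use}(\Gamma)=1$.*

*(c) $\Gamma$ has type H or B, and $\operatorname{rank}(\Gamma)=1$.*

*When these hold, the vocabulary in (a) may be taken to be $\Gamma^+$.*

*Proof.* By definition, (a) implies (b). By 5.10, (b) implies (c). Assume (c), and apply Sec. 5 to $\Gamma^+$ and an entailment $\Sigma\Vdash\varphi$. A proof will be built in $\mathcal A(\Gamma^+,l)$ for a bounded $l$.

*Orienting the links.* Fix any test $\sigma$. Set aside the hypotheses which are exceptional or not regular for $\sigma$. Their number is bounded. For each variable $v$, define a literal $v^*$. In type H it is $v$, and in type B it is the literal on $v$ which $\sigma$ makes false.

Let $\rho$ be a remaining hypothesis, with predicate $R$. By 5.7, its face shows exactly two patterns on its ports, and these are complementary. One of them makes all starred literals false. This follows from regularity in type B, and from closure under $\wedge$ in type H. Every link in $E_\rho$ therefore has the form $u^*\to v^*$.

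If $u_1^*\to v_1^*$ and $u_2^*\to v_2^*$ lie in $E_\rho$, then $\rho$ entails $u_1^*\to v_2^*$. Otherwise, some tuple of $R$ makes $u_1^*$ and $v_1^*$ true, and $u_2^*$ and $v_2^*$ false. The two links then have disjoint coordinates. That tuple and the two patterns show them to be independent, contrary to rank one.

*Forming a network.* Represent $\rho$ by a hub, with arcs from $u^*$ and to $v^*$ for every link $u^*\to v^*$ in $E_\rho$. Each hub thus has an atom which entails that each of its in-neighbours implies each of its out-neighbours.

Cut the chains at the clauses of the hypotheses set aside. This leaves a bounded number of segments. Each segment, or its contrapositive, runs through starred literals only. Take its two ends as a demand.

*Reducing the network.* Delete arcs and vertices until the network is minimal. If it has a block $S$, let $u_1^*,u_2^*$ be the literal ends of the entering arcs, and $v_1^*,v_2^*$ those of the leaving arcs, with repetition if necessary. The atoms of the hubs in $S$ entail $\mathsf{Hub}(u_1^*,u_2^*,v_1^*,v_2^*)$, which is a $\Gamma^+$-atom. Infer it in one step.

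Replace the hubs of $S$ by one hub for the new atom, with arcs from $u_1^*,u_2^*$ and to $v_1^*,v_2^*$. Every passage through $S$ can be rerouted through this hub, so the demands are preserved. The number of hubs has decreased.

Repeat until the network is minimal and has no block. Throughout, the atoms of different hubs have proofs from disjoint sets of hypotheses, each used once. By 6.3, a bounded number of hubs remain. Their atoms, together with the hypotheses set aside, entail all summaries and side clauses. One further step, with a bounded number of antecedents, yields $\varphi$.

*Removing repeated formulas.* Take $\Sigma$ minimal with $\Sigma\Vdash\varphi$, and take a smallest proof which uses each hypothesis at most once. No formula occurs twice on a branch, since the proof could then be shortened.

If a formula occurs at two incomparable nodes, then the hypotheses of one of the two subproofs are unnecessary for the entailment. So that subproof has no hypotheses, and the formula holds under all valuations. It may then be dropped as an antecedent, giving a smaller proof. Hence the proof is single use. ∎

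By the observation following 2.3, the atoms of $\Gamma^+$ form an Armstrong context. Thus, under 6.4(c), both requirements of the construction for negation in [HR23, Sec. 6] are met. The enlargement of the vocabulary cannot be omitted in general.

**6.5 Proposition — Equality requires an auxiliary predicate.** *The vocabulary $\{\mathsf{Sub},\mathsf{Disj},\mathsf{Eq}\}$ has use number one, but it has no finite, sound, complete, single-use system without auxiliary predicates.*

*Proof.* The first claim follows from 5.10. For the second, let $\Sigma$ consist of the subsumptions given by the arcs
$$x_i\to y_i\quad(1\le i\le n),\qquad y_i\to x_{i+1},\quad y_{i+1}\to x_i\quad(1\le i<n).$$
It is satisfiable, and it entails $\varphi=\mathsf{Eq}(x_1,x_n)$. Every closed walk through $x_1$ and $x_n$ uses all of the arcs.

The underlying graph is a ladder. With an extra edge $x_1x_n$, it becomes a 3-connected cubic graph in which two edges have been subdivided once. So, in any partition of its edges into two sets of size at least three, the two sets share at least three vertices.

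Consider a single-use proof of $\varphi$ by rules with at most $l$ antecedents, for $n$ large. Some subproof has a set $\Sigma_1$ of between $3$ and $2l$ hypotheses. Its conclusion $\psi$ is binary. Hence some vertex $v$, shared by $\Sigma_1$ and the other edges (including the extra one), does not occur in $\psi$.

Rename $v$ to a new granule $v'$ within $\Sigma_1$. For $\Vdash$, the renamed set still entails $\psi$, and $\psi$ together with $\Sigma\setminus\Sigma_1$ entails $\varphi$. So the modified digraph has a closed walk through $x_1$ and $x_n$, and this walk uses all arcs. But if $v\in\{x_1,x_n\}$, then $v$ now has degree at most one. Otherwise, one of $v$ and $v'$ has degree exactly one. Either case is impossible. ∎

## 7 Relationship to Other Work

The semantics of granules and the notion of single use come from [HR23], which builds upon [AP88]. That paper establishes $\operatorname{use}(\{\mathsf{Sub},\mathsf{Disj}\})=1$.

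Reuse of hypotheses has been studied for fixed calculi, notably as read-once resolution [IM95]. The closest quantitative result is that of Kleine Büning, Wojciechowski, and Subramani [KWS16]: for resolution refutations of 2CNF formulas, two uses of each clause suffice, and one need not. Here the calculus is optimized, its formulas have bounded arity, and a hypothesis may combine many clauses.

Without a limit on uses, finite rule systems are essentially the Datalog programs studied by Feder and Vardi [FV98]. Egri [Egr13] considers read-once derivations in linear Datalog, required on certain minimal inputs, and obtains lower bounds which include Horn satisfiability. Theorem 5.10 concerns arbitrary proof trees, all inputs, and every number of uses.

Feldmann and Marx [FM17] show that a minimal digraph meeting $d$ reachability demands has cutwidth at most $7d$. This supplies a decomposition like that of Sec. 5 when each hypothesis is one arc. When hypotheses tie several arcs together, 4.3 shows that they may have to be split, and 5.7 and 5.9 identify how. The division into strong components in 6.3, and the analysis of oppositely directed paths, follow ideas of [FR06] and [FM17].

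Passing from small separations to a decomposition, as in 5.10, is the standard method of Robertson and Seymour [RS95]. Reading a grid in several directions is an idea used by Thathachar [Tha98] for read-$k$ branching programs. Finally, bijunctive and IHS-B relations, with conditions on pairs of disjoint clauses, also govern the parameterized complexity of Boolean MinCSP [KKPW23]. Those conditions differ from rank one, since $\mathsf{Nest}_4$ satisfies them.

## 8 Conclusions and Further Directions

Two main results have been obtained.

**The exact amount of reuse.** For every finite pointwise vocabulary containing subsumption and disjointness, the use number can be computed from the truth tables. Every positive integer occurs. Two vocabularies of use number one may have a union of use number two.

**Single-use systems.** Every vocabulary of use number one acquires a complete single-use system of its own upon adding $\mathsf{Hub}$, with its complemented variants in type B.

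Two questions remain open.

**Higher ranks within one vocabulary.** For $k\ge2$, it has not been determined whether every vocabulary of rank $k$ has a finite extension which attains $k$ uses without further auxiliary predicates.

**Granules with boundary.** If a point may be interior, boundary, or exterior, then predicates become relations on three values. Sec. 5 depends upon Boolean clauses, so a new notion of rank would be needed.
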